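\documentclass{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent{\bf Proof}:}{\hfill $\Box$\medskip}

\newcommand\CLS{\mathsf{CLS}}
\newcommand\PLS{\mathsf{PLS}}
\newcommand\PPAD{\mathsf{PPAD}}
\newcommand\EOML{\textsc{End-of-Metered-Line}}
\newcommand\suc{\mathrm{succ}}
\newcommand\pre{\mathrm{pred}}
\newcommand\word{\mathrm{word}}
\newcommand\old{\mathrm{old}}
\newcommand\new{\mathrm{new}}
\newcommand\head[1]{\vspace{0.15cm}\noindent\textbf{#1}}

\begin{document}

\title{Approximate Mixed Equilibria of Congestion Games\\ Are CLS-Complete for Every Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A profile of a congestion game is an $\alpha$-equilibrium if no player can divide her expected cost by more than $\alpha$. Finding a pure one is known to be $\PLS$-complete for every $\alpha$. For mixed profiles, on which learning algorithms operate, hardness was known only for exact equilibria or exponentially small errors.

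We prove that finding a mixed $\alpha$-equilibrium is complete for $\CLS=\PPAD\cap\PLS$ for every constant $\alpha>1$. The same holds for $\alpha=n^{1/2-\delta}$, where $n$ is the number of players and $0<\delta<1/2$ is fixed. The hard games are asymmetric and have two strategies per player. Their costs are positive, nondecreasing and written in binary, with no bound on their jumps. For well-supported equilibria, hardness holds even for exponential factors, with each resource available to a bounded number of players.

Consequently, unless $\CLS$ can be solved in randomized polynomial time, no learning algorithm that can be simulated efficiently reaches a relative $\epsilon$-Nash equilibrium of every congestion game in polynomial expected time, for any fixed $\epsilon<1$.
\end{abstract}

\section{Introduction}

Suppose that agents share some resources, and that each of them gradually revises the probabilities of her choices. We may not need them to reach an exact equilibrium. It may be enough that nobody can halve her expected cost, or even that nobody can divide it by a thousand. We ask whether such a modest goal can always be met quickly.

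If the agents must use pure strategies, the answer is negative unless $\PLS$ is easy \cite{SV08}. Learning algorithms, however, move among mixed strategies. Bournez and Cohen \cite{BC09} observed that best responses stay at the vertices of the strategy space, and proposed to look for learning rules that would play the part of interior point methods. They measured progress by the \emph{relative} gain available at a \emph{mixed} profile.

There are reasons to hope that the interior helps. The mixed problem lies in $\PPAD$, so it cannot inherit the $\PLS$-hardness of the pure one unless $\PLS\subseteq\PPAD$. In symmetric games the potential is convex on symmetric profiles (see for example \cite{MKF26}), so that the mixed problem is a convex program, although pure equilibria remain hard \cite{FPT04}. Finally, a mixed approximate equilibrium may put small probabilities on very bad strategies, and these can undo the gadgets used in reductions. We show that, in general congestion games, the problem is nevertheless as hard as finding an equilibrium to exponential precision.

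\head{Game theory framework.}
We use the notation of \cite{BC09}. The players are $[n]=\{1,\dots,n\}$. In a profile $Q=(q_1,\dots,q_n)$, player $i$ draws her pure strategy $\ell$ with probability $q_{i,\ell}$, independently of the others. Her expected cost is $c_i(Q)$. It becomes $c_i(e_\ell,Q_{-i})$ if she switches to the pure strategy $\ell$.

\head{Congestion games.}
In a congestion game \cite{Ros73}, a pure strategy is a nonempty set of resources. A resource $r$ chosen by $l$ players charges $C_r(l)$ to each of them, and a player pays the sum of her charges. Throughout, the strategies are listed explicitly, and each $C_r$ is a nondecreasing table of positive integers written in binary.

\head{Approximate and well-supported equilibria.}
Let $\alpha>1$. A profile $Q$ is an \emph{$\alpha$-equilibrium} if
$$c_i(Q)\le \alpha\, c_i(e_\ell,Q_{-i})\qquad\mbox{for all } i,\ell.$$
With $\alpha=1/(1-\epsilon)$, this is the notion of \emph{$\epsilon$-Nash equilibrium} of \cite{BC09}, applied to the costs $c_i$. The equilibrium is \emph{well-supported} if, moreover, $c_i(e_{\ell'},Q_{-i})\le\alpha\, c_i(e_\ell,Q_{-i})$ for all $i$, $\ell$ and $\ell'$ with $q_{i,\ell'}>0$.

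\section{Learning Algorithms and Search Problems}

\head{The generic problem.}
A learning algorithm produces a random sequence of profiles $Q(0),Q(1),\dots$ We call it \emph{efficient} if these profiles are rational and the first $t$ of them can be sampled in time polynomial in $t$ and in the size of the game. This covers finite-precision versions of the algorithms of \cite{BC09} with polynomial-time update rules. It also covers algorithms that know the whole game. If such an algorithm converges quickly, it solves the following problem.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
$\bullet$ Input: a congestion game.\\
$\bullet$ Output: a mixed $\alpha$-equilibrium of this game, with rational probabilities.
\end{minipage}}
\end{center}

The problem belongs to $\CLS=\PPAD\cap\PLS$, a class that is hard under cryptographic assumptions \cite{HY20}. The two published facts that we need about this class are stated in Appendix~\ref{sec:cls}.

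\head{Results.}
Our main result (Theorem~\ref{th:main}) is that the problem is $\CLS$-complete for every constant $\alpha>1$, and for $\alpha=n^{1/2-\delta}$ with any fixed $0<\delta<1/2$. Two strategies per player suffice. It follows (Corollary~\ref{co:learning}) that, unless $\CLS$ can be solved in randomized polynomial time, no efficient learning algorithm reaches an $\epsilon$-Nash equilibrium of every congestion game in polynomial expected time, for any fixed $\epsilon<1$. The hard games are asymmetric, and their costs are step functions with exponentially large jumps.

We first treat well-supported equilibria (Theorem~\ref{th:ws}). For these, $\alpha$ may be exponential, and each resource is available to a bounded number of players. We draw the lines of a $\CLS$-complete problem as paths in a hypercube. One additional player decides whether the others are pushed forward or backward along these paths. We show that her mixing creates no new equilibrium.

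We then remove the condition on supports. The difficulty is that a player of cost $H$ can afford to put probability about $H/W$ on a strategy of cost $W\gg H$. This \emph{leak} adds about $H$ to the expected cost of those who share the expensive resource, and hides all their smaller incentives. We build a \emph{damper} (Lemma~\ref{le:damper}), a chain of players along which the cost caused by a leak decays. From dampers we build a \emph{tower} (Proposition~\ref{pr:tower}), a group of players that acts as a single well-supported player in every $\alpha$-equilibrium.

\head{Related work.}
Finding a pure equilibrium of a congestion game is $\PLS$-complete \cite{FPT04}. Skopalik and V\"ocking \cite{SV08} extended this to pure $\alpha$-equilibria, for every polynomial-time computable $\alpha$. Pure approximate equilibria can be found efficiently in symmetric games with bounded jumps \cite{CS07}. They can also be found, within a constant factor, when the costs are polynomials of bounded degree with nonnegative coefficients \cite{CFGS11}.

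For mixed equilibria, the closest result is that of Babichenko and Rubinstein \cite{BR21}. Building on \cite{FGHS21}, they proved $\CLS$-completeness for an additive error that is exponentially small compared with the costs. Anagnostides, Panageas and Yan \cite{APY26} extended $\CLS$-completeness to network congestion games with linear costs, a class in which constant factors are tractable by \cite{CFGS11}. We know of no earlier hardness result for mixed equilibria of congestion games with a constant relative error. For bimatrix games, which need not have a potential, constant relative errors are $\PPAD$-hard \cite{Das13}.

On the learning side, \cite{BC09} states a convergence time proportional to the initial potential, which can be exponential in the size of the game. Later polynomial bounds, such as \cite{CXFD22,DPSVC24}, are for additive errors and normalized costs. Corollary~\ref{co:learning} shows that, in general, such guarantees are unlikely to have a polynomial analogue for relative errors.

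Several ingredients of our proof come from earlier work. Hub\'a\v{c}ek and Yogev \cite{HY20} introduced landscapes that lead forward along the lines and back to the origin elsewhere. Our paths use Bennett's method of computing and uncomputing \cite{Ben73}. Geometric weights, and players who switch constraints on, are familiar from \cite{Kre90,SV08,BR21}. The translation of monomials into resources is as in \cite{BR21}. Reductions between approximate and well-supported equilibria are known for additive errors \cite{DGP09,Rub18}. They do not apply here, because deleting a tiny probability can change a cost by a huge factor.

\section{Multiaffine Potentials and Monomial Games}

From now on, each player has two strategies, $0$ and $1$. We attach to player $i$ two variables $q_i^0$ and $q_i^1$, her \emph{literals}. They stand for the probabilities of her strategies, but are treated as independent when we differentiate.

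\begin{definition}[Monomial game]
A polynomial $P$ is \emph{admissible} if its coefficients are positive rationals and each of its monomials is a nonempty product of literals of distinct players. In the \emph{monomial game} $P$, the cost of the literal $q_i^a$ is $c_i^a=\partial P/\partial q_i^a$, and the cost of player $i$ is $c_i=q_i^0c_i^0+q_i^1c_i^1$. A profile is an \emph{$(\alpha,\tau)$-equilibrium} if $c_i\le\alpha c_i^a+\tau$ for all $i$ and $a$.
\end{definition}

Thus $c_i$ is the total value of the monomials in which player $i$ occurs.

\begin{lemma}\label{le:monomial}
Let $P$ be admissible, with every literal occurring in it, and let $\alpha>1$ and $\tau>0$ be rational. One can build in polynomial time a congestion game, with the same players and two strategies each, such that:
\begin{itemize}
\item[(i)] each resource is available to at most $\deg P$ players;
\item[(ii)] each $\alpha$-equilibrium is an $(\alpha,\tau)$-equilibrium of $P$;
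\item[(iii)] in each well-supported $\alpha$-equilibrium, $q_i^a>0$ implies $c_i^a\le\alpha c_i^{1-a}+\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $|P|$ be the number of monomials, and let $\Omega\ge\alpha|P|/\tau$ be a common multiple of the denominators in $P$. A monomial of degree $k$ and coefficient $w$ becomes a resource, with $C(l)=1$ for $l<k$ and $C(l)=1+\Omega w$ for $l\ge k$. Strategy $a$ of player $i$ consists of the monomials that contain $q_i^a$. Its expected cost lies between $\Omega c_i^a$ and $\Omega c_i^a+|P|$. The claims follow.
\end{proof}

\section{Metered Lines in the Hypercube}

An instance of \EOML{} (Proposition~\ref{pr:eoml}) consists of circuits $\suc$, $\pre$ and $\mu$ on strings of $\nu$ bits, with $\mu(0^\nu)=1$. Call $x$ a \emph{node} if $\mu(x)\ge1$. There is a \emph{link} from a node $x$ to $y$ if $\suc(x)=y$, $\pre(y)=x$ and $\mu(y)=\mu(x)+1$. Each node has at most one incoming and one outgoing link, and $0^\nu$ has no incoming link. A node without outgoing link is a solution of the instance. So is a node other than $0^\nu$ without incoming link.

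We write $z^{\oplus i}$ for the string $z$ with bit $i$ flipped.

\begin{proposition}\label{pr:cube}
There is an absolute constant $d\ge3$ for which the following holds. From an instance of \EOML{} one can compute in polynomial time:
\begin{itemize}
\item a CNF formula with at most $d$ variables per clause, with set of satisfying assignments $Z\subseteq\{0,1\}^M$;
\item for each $i\le M$, a Boolean \emph{target} $g_i(z)$, which depends only on the bits in a set $I(i)\subseteq\{1,\dots,i-1\}$ with $|I(i)|\le2$.
\end{itemize}
Draw an arc from $z$ to $z^{\oplus i}$ whenever both are in $Z$ and $z_i\ne g_i(z)$. Let $z^*$ be the unique string with $z^*_i\ne g_i(z^*)$ for all $i$. Then:
\begin{itemize}
\item[(i)] each element of $Z$ has at most one incoming and one outgoing arc;
\item[(ii)] $z^*$ belongs to $Z$, and has an outgoing arc but no incoming arc;
\item[(iii)] from any other element of $Z$ that lacks one of the two arcs, one can compute a solution of the instance in polynomial time.
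\end{itemize}
\end{proposition}

Since $g_i$ does not depend on $z_i$, every edge of the cube inside $Z$ is an arc in exactly one direction.

\medskip
\begin{proof}
The bits are, in this order, a flag $o$, a clock, and two blocks of tokens. The target of $o$ is $1$.

\emph{The clock.} Fix an odd $L\in\{\nu,\nu+1\}$. The clock bits are $u_L,v_L,u_{L-1},v_{L-1},\dots,u_0,v_0$, in this order. With the convention $v_{L+1}=0$, the target of $u_j$ is $1\oplus v_{j+1}$, and that of $v_j$ is $u_j\oplus v_{j+1}$.

For $0\le t<2^{L+1}$, let $\word(t)$ be the clock value in which $v_L\cdots v_0$ is the binary expansion of $t$ and $u_j=v_j\oplus v_{j+1}$. If $j$ is the position of the lowest zero digit of $t$, then $\word(t)$ and $\word(t+1)$ differ exactly in $u_j,v_j,v_{j-1},\dots,v_0$. These are at least two bits. When they are flipped in this order, each moves to its target.

Let $t_0<2^L$ be the number whose $L+1$ digits are $0101\cdots01$. For a node $x$, put
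$$\old(x)=\word(t_0+\mu(x)-1),\qquad \new(x)=\word(t_0+\mu(x)).$$

\emph{The blocks.} Take a circuit of fan-in two which, on input $x$, computes $\suc(x)$, $\pre(x)$, $\old(x)$ and $\new(x)$, and tests whether $x$ is a node and which links it has. List its wires in topological order, inputs first. Each of the blocks $0$ and $1$ has two bits per wire, called \emph{tokens}, one for each value of the wire. The tokens of block $a$ have target $1$ if $v_0=a$, and target $0$ otherwise.

A wire is \emph{set} to a value if only the corresponding token equals $1$, and \emph{unset} if both tokens equal $0$. A block is \emph{empty} if all its wires are unset. It is \emph{full}, and \emph{holds} $x$, if all its wires are set to their values on input $x$.

\emph{The set $Z$.} It consists of the states in the following sequences.
\begin{itemize}
\item The \emph{sequence of a node} $x$ has $o=1$. The block numbered by the last bit of $\old(x)$ holds $x$, and the other is empty. The clock passes from $\old(x)$ to $\new(x)$ as described above.
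\item The \emph{sequence of a link} from $x$ to $y$ has $o=1$ and clock $\new(x)=\old(y)$. It starts at the last state of the sequence of $x$, where block $1-v_0$ holds $x$. The wires of block $v_0$ are set, in order, to their values on $y$. Then the wires of block $1-v_0$ are unset in reverse order. This leads to the first state of the sequence of $y$.
\item The \emph{initial sequence} starts at $z^*$. There $o=0$, all $v_j$ equal $1$, the $u_j$ are as in $\word(t_0)$, block $1$ is empty, and all tokens of block $0$ equal $1$. First $v_L,v_{L-2},\dots,v_1$ are flipped. Then block $1$ is filled with the computation on $0^\nu$, and the tokens of block $0$ are cleared one by one. Finally $o$ is flipped. This leads to the first state of the sequence of $0^\nu$.
\end{itemize}
Every step moves one bit to its target, and so is an arc. A state with $o=1$ and an empty block determines its node and its position in the sequence of that node. A state with $o=1$ and no empty block determines its link and its position, since $v_0$ tells which block belongs to which end of the link. Hence the sequences join into disjoint paths. One of them starts at $z^*$, and every other endpoint has a block that holds a solution.

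\emph{The formula.} No bit is flipped twice in the initial sequence. So its states with $o=0$ are described by fixing the bits that do not move, and by implications between consecutive flips. The states of $Z$ with $o=1$ are exactly those that satisfy the following conditions.
\begin{itemize}
\item[(a)] In each block, every wire is set or unset, the set wires form an initial segment, and each set gate has the value prescribed by its inputs. At least one block is full.
\item[(b)] If block $a$ holds $x$ and the other is empty, then $x$ is a node and $a$ is the last bit of $\old(x)$. Moreover, for all clock positions $p\le p'$, the clock agrees with $\new(x)$ at $p$ or with $\old(x)$ at $p'$.
\item[(c)] If no block is empty and block $1-v_0$ holds $x$, then $x$ has an outgoing link, the clock is $\new(x)$, and the set input wires of the other block agree with $\suc(x)$.
\item[(d)] If no block is empty and block $v_0$ holds $y$, then $y$ has an incoming link, the clock is $\old(y)$, and the set input wires of the other block agree with $\pre(y)$.
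\end{itemize}
Given the first sentence of (a), a block is empty when its first wire is unset, and full when its last wire is set. All the data about $x$ or $y$ are wires of the full block. So these conditions are conjunctions of polynomially many constraints, each on a bounded number of bits. This gives the formula.

\emph{There are no other arcs.} Let $z,z'\in Z$ differ in one bit. We check that they are consecutive in a sequence.
\begin{itemize}
\item If both have $o=0$, this holds because no bit is flipped twice in the initial sequence.
\item Suppose that they differ in $o$. By (a), the clearing of block $0$ has begun, so block $1$ holds $0^\nu$ and $v_0=1$. As $0^\nu$ has no incoming link, (d) shows that block $0$ is empty. The pair is thus the last step of the initial sequence.
\item Suppose that both have $o=1$ and that they differ in a clock bit. Let a full block hold $x$. If no block were empty, then by (c) and (d) the two clocks would be $\old(x)$ and $\new(x)$, which differ in at least two bits. So both states are in the sequence of $x$, where no bit is flipped twice.
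\item Suppose that both have $o=1$ and that $z'$ has one more token equal to $1$. By (a), $z$ arises from $z'$ by unsetting the last set wire of a block, and the other block is full. Then $z'$ lies inside the sequence of a link, and $z$ is next to it there.
\end{itemize}
This proves (i), (ii) and (iii).
\end{proof}

\section{Well-Supported Equilibria}

Later, each literal will be replaced by the output of a group of players, and this output is not a probability. We therefore work with a slightly more general notion.

\begin{definition}[Stable assignment]
Let $\Phi$ be an admissible polynomial in literals $X_i^a$, and let $c_i^a=\partial\Phi/\partial X_i^a$. An assignment of values in $[0,\beta]$ to the literals is \emph{$\beta$-stable} if, for all $i$ and $a$,
$$X_i^0+X_i^1\ge1,\qquad\mbox{and}\qquad X_i^a>0\ \Longrightarrow\ c_i^a\le\beta c_i^{1-a}.$$
\end{definition}

Take the formula and the targets of Proposition~\ref{pr:cube}. Let $R$ be the number of clauses, and let $\beta$ be an integer with $\beta\ge\beta_0=\max(R,2^{d+7})$. Put
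$$w_i=\beta^{6(M+1-i)},\qquad F=\beta^{d+1}w_1=\beta^{6M+d+1}.$$
There is one player for each bit $i$, with literals $X_i^0,X_i^1$. Define
$$T=\sum_{i=1}^M w_i\sum_{v\in\{0,1\}^{I(i)}}X_i^{1-g_i(v)}\prod_{j\in I(i)}X_j^{v_j},
\qquad
D=\sum_{i=1}^M w_i\sum_{v\in\{0,1\}^{I(i)}}X_i^{g_i(v)}\prod_{j\in I(i)}X_j^{v_j}.$$
Thus $T$ charges a bit for missing its target, and $D$ charges it for meeting it. For each clause, form the product of the literals $X_i^a$ given by the values $z_i=a$ that falsify it. Let $V$ be the sum of these $R$ products. One more player, the \emph{switch}, has literals $S^0,S^1$. The potential is
\begin{equation}\label{eq:phi}
\Phi_\beta=\sum_{i=1}^M(X_i^0+X_i^1)+S^0\,(D+F^5)+S^1\,(T+1+F^{12}V).
\end{equation}
It is admissible and has degree at most $d+1$. Its coefficients sum to at most $F^{13}$, and every literal has cost at least $1$.

\begin{proposition}\label{pr:stable}
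From any $\beta$-stable assignment of $\Phi_\beta$, one can compute in polynomial time a solution of the instance of \EOML.
\end{proposition}

\begin{proof}
For each bit $i$, choose $z_i$ with $X_i^{z_i}\ge1/2$. Call this literal \emph{major} and the other one \emph{minor}, and let $\xi_i$ be the value of the minor literal. We show that $z$ is as in Proposition~\ref{pr:cube}(iii).

Put $\sigma=F^{12}S^1$, and call the part $\sigma V$ of \eqref{eq:phi} the \emph{lock}. Each index of $T$ or $D$ gives at most four monomials, of degree at most three, and $F\ge\beta^4w_1$. Hence $T+1$, $D$ and their partial derivatives are at most $F$. So is the cost of any literal of a bit, if the lock is left out. Also, the terms of $S^1T$ with index $j>i$ add at most
\begin{equation}\label{eq:later}
4\beta^3\sum_{j>i}w_j\le 8w_i/\beta^3
\end{equation}
to the cost of a literal of bit $i$. The same holds for $S^0D$.

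\emph{Step 1: $V\le F^{-6}$ and $z\in Z$.} If $S^1>0$, stability of the switch gives $F^{12}V\le\beta(F+F^5)\le F^6$.

If $S^1=0$, then $S^0\ge1$, and we show by induction on $i$ that $X_i^{1-z^*_i}=0$. Assume this for the earlier bits. Then the literal $X_i^{1-z^*_i}$ costs at least $w_i$, while $X_i^{z^*_i}$ costs at most $1+8w_i/\beta^3<w_i/\beta$. So the former vanishes. Since $z^*\in Z$, we get $V=0$.

In both cases $V\le F^{-6}$. A clause falsified by $z$ would give $V\ge2^{-d}$, so $z\in Z$.

\emph{Step 2: blocked bits are negligible.} Call bit $i$ \emph{free} if $z^{\oplus i}\in Z$, and \emph{blocked} otherwise. At most two bits are free.

Let $i$ be blocked. Some clause is falsified by $z^{\oplus i}$ but not by $z$, so the derivative of $V$ in the minor literal of $i$ is at least $2^{-d}\ge1/\beta$. Hence $\xi_i\le\beta V$. The major literal costs at most $F+2\sigma V$. So if $\xi_i>0$, then $\sigma/\beta\le\beta(F+2\sigma V)$, which by Step 1 gives $\sigma\le2\beta^2F\le F^2$. Therefore
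\begin{equation}\label{eq:blocked}
\xi_i\le F^{-5}\quad\mbox{and}\quad\sigma\xi_i\le F^{-3}\qquad\mbox{for every blocked bit } i.
\end{equation}
Call a monomial of the lock \emph{small} if it contains the minor literal of a blocked bit. Since $R\beta^d\le F$, the small monomials have total value at most $1$. They also add at most $1$ to the cost of any major literal, and of any literal of a free bit.

Any other monomial of the lock contains the minor literals of two free bits. Otherwise its clause would be falsified by $z$ or by a neighbour of $z$ in $Z$. If there are two free bits $f$ and $b$, we write the sum of these monomials as $\Lambda\xi_f\xi_b$, where $\Lambda\ge0$ involves no literal of $f$ or $b$. If there are fewer, this term is absent.

\emph{Step 3: the switch is almost pure.} By Step 2, the major literal of a free bit costs at most $F+1$. If its minor literal is positive, that literal costs at most $\beta(F+1)$. Hence $\Lambda\xi_f\xi_b\le\beta^2(F+1)$, and
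$$S^1\,(T+1+F^{12}V)\le\beta F+1+\beta^2(F+1)\le F^2.$$
If $S^0>0$, stability gives $T+1+F^{12}V\ge F^5/\beta$, and so $S^1\le F^{-2}$. We are thus in one of two modes:
$$\mbox{\emph{forward}: } S^0=0,\ S^1\ge1;\qquad\qquad\mbox{\emph{backward}: } S^0\ge1/2,\ S^1\le F^{-2}.$$

\emph{Step 4: costs of the literals.} The \emph{preferred} literal of bit $i$ is $X_i^{g_i(z)}$ in forward mode, and $X_i^{1-g_i(z)}$ in backward mode. The other literal costs at least $w_i/8$, even without the lock.

Suppose that the preferred literal is major, or that $i$ is free. Apart from the contribution of $\Lambda\xi_f\xi_b$, the preferred literal then costs at most
\begin{equation}\label{eq:preferred}
w_i/\beta^2+2\beta^2w_i\sum_{j\in I(i),\ j\ \mathrm{free}}\xi_j.
\end{equation}
To see this, call $S^1T$ active in forward mode, and $S^0D$ active in backward mode. The linear term, the inactive polynomial and the small monomials each contribute at most $1$. The active terms of index larger than $i$ are bounded by \eqref{eq:later}. An active term of index $i$ that contains the preferred literal also contains a minor literal of some $j\in I(i)$. So these terms contribute at most $2\beta^2w_i\sum_{j\in I(i)}\xi_j$, and by \eqref{eq:blocked} the blocked bits account for at most $1$ of this. Finally, $4+8w_i/\beta^3\le w_i/\beta^2$.

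\emph{Step 5: conclusion.} If $z$ is not as in Proposition~\ref{pr:cube}(iii), one of two cases occurs.

\emph{Case 1: $z$ has both arcs, or $z=z^*$ and the mode is forward.} There is then a free bit $f$ whose minor literal is preferred. If there is a second free bit $b$, its major literal is preferred. We claim that the minor literal of $f$ costs at most $3w_f/\beta^2$.

This follows from \eqref{eq:preferred} if $b$ does not exist or if $\xi_b=0$. If $\xi_b>0$, stability of $b$ gives
$$w_b/8+\Lambda\xi_f\le w_b/\beta+2\beta^3w_b\,\xi_f\,\mathbf 1_{f\in I(b)}.$$
This forces $f\in I(b)$, $\xi_f>0$ and $\Lambda\le2\beta^3w_b$. In particular $f<b$. So $b\notin I(f)$ and $\Lambda\xi_b\le2\beta^4w_b\le2w_f/\beta^2$, and the claim again follows from \eqref{eq:preferred}.

But the major literal of $f$ is positive and costs at least $w_f/8>3w_f/\beta$. This contradicts stability.

\emph{Case 2: $z=z^*$ and the mode is backward.} All major literals are preferred, and exactly one bit $f$ is free. By \eqref{eq:preferred}, its major literal costs at most $w_f/\beta^2$. Its minor literal costs at least $w_f/8$, so $\xi_f=0$. The same comparison now gives $\xi_i=0$ for every $i$, and hence $V=0$. Then $S^1$ costs at most $F$, while $S^0$ is positive and costs at least $F^5$. This contradicts stability.
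\end{proof}

\begin{theorem}\label{th:ws}
Given an instance of \EOML{} and an integer $\alpha\ge2$, one can build, in time polynomial in the size of the instance and in $\log\alpha$, a congestion game in which every well-supported $\alpha$-equilibrium yields a solution. Each player has two strategies, each resource is available to at most $d+1$ players, and the number $n$ of players does not depend on $\alpha$.

In particular, finding a well-supported $\alpha$-equilibrium of such games is $\CLS$-hard for every constant $\alpha>1$, and for $\alpha=2^{n^c}$ with any fixed $c>0$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{le:monomial} to $\Phi_\beta$, with $\beta=\max(\beta_0,\alpha+1)$ and $\tau=1$. All literals of $\Phi_\beta$ cost at least $1$, so a well-supported $\alpha$-equilibrium is a $\beta$-stable assignment. Propositions~\ref{pr:stable} and~\ref{pr:eoml} conclude.
\end{proof}

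\section{Dampers and Towers}

We now control the leaks. Throughout this section, $\alpha\ge2$ is an integer.

\head{Dampers.}
Let $0<\kappa<1$ be rational, and put
\begin{equation}\label{eq:param}
m=4\alpha\lceil\log_2(2\alpha/\kappa)\rceil,\qquad K=8\alpha,\qquad\eta=\frac{\kappa}{4\alpha m},\qquad\lambda=(5\alpha)^{2m}.
\end{equation}
A \emph{damper} consists of $m$ players. We write $x_j$ and $\bar x_j$ for the literals of strategies $1$ and $0$ of its $j$th player. Its two \emph{outputs} are
$$A=\sum_{j=1}^m\bar x_j(\pi_j+\eta)\quad\mbox{and}\quad B=\prod_{j=1}^mx_j,\qquad\mbox{where } \pi_j=\prod_{i=j+1}^m(Kx_i).$$
The first three items below say that $A$ and $B$ behave roughly as the two literals of one player. The fourth says that the leak onto $B$ costs much less than a single player could afford.

\begin{lemma}\label{le:damper}
Consider a monomial game $\gamma_AA+\gamma_BB+P'$, where the polynomials $\gamma_A$, $\gamma_B$ and $P'$ do not involve the players of the damper. At any $(\alpha,\tau)$-equilibrium with $0<\tau\le\eta\gamma_A$:
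\begin{itemize}
\item[(i)] $A+B\ge1$;
\item[(ii)] $\gamma_AA+\gamma_BB\le2\alpha\gamma_A$;
\item[(iii)] $\gamma_AA+\gamma_BB\le\lambda(\gamma_B+\tau/\eta)$;
\item[(iv)] if $\gamma_B\ge\lambda\gamma_A$, then $\gamma_BB\le\kappa\gamma_A$.
\end{itemize}
\end{lemma}

\begin{proof}
Item (i) follows from the identity $\sum_j\bar x_j\prod_{i>j}x_i+\prod_jx_j=1$.

For the rest, divide the costs and $\tau$ by the value of $\gamma_A$. We may then assume that $\gamma_A=1$ and $\tau\le\eta$, and we write $\rho=\gamma_B$. Define $\varphi_0=0$ and $\varphi_j=\bar x_j+Kx_j\varphi_{j-1}$, so that $\pi_j\varphi_j=\sum_{i\le j}\bar x_i\pi_i$. The costs of player $j$ are
$$c_j=\pi_j\varphi_j+\eta\bar x_j+\rho B,\qquad c_j^0=\pi_j+\eta,\qquad c_j^1=K\pi_j\varphi_{j-1}+\rho\prod_{i\ne j}x_i.$$

(ii) Since $\pi_m=1$, we have $A+\rho B\le c_m+m\eta\le\alpha(1+\eta)+\eta+m\eta\le2\alpha$.

(iii) Put $\theta=\rho+\tau/\eta$. We have $c_j\ge(\pi_j+\eta)\bar x_j$ and $c_j^1\le\pi_j(K\varphi_{j-1}+\rho)$. The equilibrium condition gives $\bar x_j\le\alpha K\varphi_{j-1}+\alpha\theta$. Hence $\varphi_j\le2\alpha K\varphi_{j-1}+\alpha\theta$, and summing the geometric series gives $\varphi_j\le(2\alpha K)^j\theta$. Therefore
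$$A+\rho B\le\varphi_m+\eta\sum_j\varphi_j+\rho\le3(16\alpha^2)^m\theta\le\lambda\theta.$$

(iv) Suppose that $\rho\ge\lambda$ and $\rho B>\kappa$. Then $\kappa<c_j\le\alpha\pi_j+\kappa/2$ for every $j$. It follows that
\begin{equation}\label{eq:hot}
0<c_j\le2\alpha\pi_j,\qquad\mbox{and hence}\qquad\varphi_j\le2\alpha.
\end{equation}
We claim that all $x_j$ are at most $1/2$. From $\rho B=\rho x_1\pi_1K^{1-m}\le2\alpha\pi_1$ we get $x_1\le2\alpha K^{m-1}/\lambda\le1/2$. If $x_{j-1}\le1/2$, then $\varphi_{j-1}\ge1/2$, so $Kx_j/2\le\varphi_j\le2\alpha$ and $x_j\le1/2$.

Now put $h_j=\rho B+\sum_{i\le j}\bar x_i\pi_i$. For $j\ge1$ we have $h_j\le c_j$, so by \eqref{eq:hot}
$$h_j-h_{j-1}=\bar x_j\pi_j\ge\pi_j/2\ge h_j/(4\alpha).$$
Thus $\rho B=h_0\le(1-\frac1{4\alpha})^mh_m\le2\alpha\exp(-\frac{m}{4\alpha})\le\kappa$, a contradiction.
\end{proof}

\head{Towers.}
One damper is not enough. It protects only one output, and only by the factor $\kappa$, whereas the coefficients of $\Phi_\beta$ will span a high power of $\lambda$. A tower has many levels, each with twice the weight of the level below. The leak of a level is squeezed by dampers that take their signal from the level below. By Lemma~\ref{le:damper}(iv), this puts little cost on the lower level, whose leak can then be squeezed in turn. Only the bottom level is left, and its weight is negligible.

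Given an integer $J\ge1$, put $N=J+9$ and $\kappa=1/(36\alpha N^2)$, and define $m$, $\eta$ and $\lambda$ by \eqref{eq:param}. We use freely that $\lambda\ge2^m\ge(72\alpha^2N^2)^8$. Put also
\begin{equation}\label{eq:towerparam}
k=J\lceil\log_2\lambda\rceil,\qquad s_t=2^{t-k}\quad(0\le t\le k),\qquad\tau=\eta s_0\lambda^{-J-3}.
\end{equation}
A \emph{tower} has the following players.
\begin{itemize}
\item On each level $t=0,\dots,k$ there are $N$ \emph{comparators}, with literals $y_{t,i}^0,y_{t,i}^1$ for $1\le i\le N$. We write $p_t^a=\sum_iy_{t,i}^a$ and $r_t^a=\prod_iy_{t,i}^a$.
\item For each $1\le t\le k$, $0\le j\le J$ and $a\in\{0,1\}$ there is a damper, with outputs $A_{t,j}^a$ and $B_{t,j}^a$.
\end{itemize}
The two \emph{outputs} of the tower are the admissible polynomials
$$X^a=\sum_{t=0}^ks_tp_t^a+\sum_{t=1}^k\sum_{j=0}^Js_tY_{t,j}^a,\qquad\mbox{where}\quad
Y_{t,j}^a=(1+\lambda^jp_t^{1-a})\,A_{t,j}^a+\lambda^2r_{t-1}^a\,B_{t,j}^a.$$

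\begin{proposition}\label{pr:tower}
Consider a monomial game $\gamma_0X^0+\gamma_1X^1+P'$, where the polynomials $\gamma_0$, $\gamma_1$ and $P'$ do not involve the players of the tower. At any $(\alpha,\tau)$-equilibrium with $\gamma_0,\gamma_1\ge1$:
\begin{itemize}
\item[(i)] $X^0+X^1\ge N$;
\item[(ii)] $X^0,X^1\le\lambda^4$;
\item[(iii)] if $\gamma_a\ge\lambda^4\gamma_{1-a}$, then $X^a\le\lambda^{1-J}$.
\end{itemize}
\end{proposition}

\begin{proof}
Item (i) holds because $s_k=1$ and $p_k^0+p_k^1=N$.

Lemma~\ref{le:damper} applies to the damper $(t,j,a)$, with
$$\gamma_A=\gamma_as_t(1+\lambda^jp_t^{1-a})\ge s_0,\qquad\gamma_B=\gamma_as_t\lambda^2r_{t-1}^a.$$
Its item (iii) gives
\begin{equation}\label{eq:Y}
\gamma_aY_{t,j}^a\le\gamma_a\lambda^3r_{t-1}^a+\lambda^{-J-2}.
\end{equation}
Since $\sum_ts_t\le2$ and $J+1\le N$, we get $X^a\le2N+2N(\lambda^3+1)\le\lambda^4$. This is (ii).

For (iii), we may take $a=1$ by symmetry. Dividing all costs by the value of $\gamma_0$ preserves the $(\alpha,\tau)$-equilibrium. So assume that $\gamma_0=1$ and $\gamma_1=\rho\ge\lambda^4$. Strategy $0$ of comparator $(t,i)$ costs
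\begin{equation}\label{eq:comparator}
s_t+\rho s_t\sum_{j=0}^J\lambda^jA_{t,j}^1+E_{t,i},\qquad\mbox{where}\quad
E_{t,i}=s_{t+1}\lambda^2\Big(\prod_{i'\ne i}y_{t,i'}^0\Big)\sum_{j=0}^JB_{t+1,j}^0.
\end{equation}
The middle term is absent for $t=0$, and $E_{k,i}=0$.

\emph{Upward induction.} We show, for $t=0,\dots,k$ and all $i$ and $j$, that
\begin{equation}\label{eq:up}
\rho Y_{t,j}^1\le\lambda^{-J-1}\ \ (\mbox{if } t\ge1)\qquad\mbox{and}\qquad y_{t,i}^1\le\lambda^3/\rho.
\end{equation}
For $t\ge1$, the second bound on level $t-1$ and \eqref{eq:Y} give
$$\rho Y_{t,j}^1\le\rho\lambda^3(\lambda^3/\rho)^N+\lambda^{-J-2}\le\lambda^{7-N}+\lambda^{-J-2}\le\lambda^{-J-1}.$$
As $A_{t,j}^1\le Y_{t,j}^1$, the middle term of \eqref{eq:comparator} is at most $s_t$. For any $t$ we have $E_{t,i}\le2s_t\lambda^2N$. The comparator pays at least $\rho s_ty_{t,i}^1$, so
$$\rho s_ty_{t,i}^1\le\alpha s_t(2+2\lambda^2N)+\tau\le\lambda^3s_t.$$
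This proves \eqref{eq:up}. In particular $p_t^1\le N/\lambda\le1/2$, and so $y_{t,i}^0\ge r_t^0\ge1/2$.

\emph{Downward induction.} We show, for $t=k,\dots,1$, that if $E_{t,i}\le s_t$ for all $i$, then
\begin{equation}\label{eq:down}
\lambda^jp_t^1\le8\alpha N\quad(0\le j\le J)\qquad\mbox{and}\qquad E_{t-1,i}\le s_{t-1}\quad(1\le i\le N).
\end{equation}
The hypothesis holds for $t=k$. Under it, \eqref{eq:comparator} is at most $3s_t$, so each comparator of level $t$ pays at most $4\alpha s_t$. Comparator $(t,i)$ pays in particular $s_t\lambda^jy_{t,i}^1A_{t,j}^0$. Summing over $i$ gives
\begin{equation}\label{eq:pin}
\lambda^jp_t^1A_{t,j}^0\le4\alpha N.
\end{equation}
The first bound of \eqref{eq:down} is clear for $j=0$. If it holds for $j-1$, the damper $(t,j,0)$ has $\gamma_A\le9\alpha N\lambda s_t$ and $\gamma_B\ge\lambda^2s_t/2$. Lemma~\ref{le:damper}(ii) gives $B_{t,j}^0\le36\alpha^2N/\lambda\le1/2$. Hence $A_{t,j}^0\ge1/2$ by Lemma~\ref{le:damper}(i), and \eqref{eq:pin} yields the bound for $j$.

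Each damper $(t,j,0)$ therefore has $\gamma_A\le9\alpha Ns_t$ and $\gamma_B\ge\lambda^2s_t/2\ge\lambda\gamma_A$. By Lemma~\ref{le:damper}(iv),
$$s_t\lambda^2r_{t-1}^0B_{t,j}^0\le9\alpha N\kappa s_t.$$
Sum over $j$ and divide by $y_{t-1,i}^0\ge1/2$. We obtain $E_{t-1,i}\le18\alpha N^2\kappa s_t=s_{t-1}$, which completes the induction.

Finally, \eqref{eq:up}, \eqref{eq:down} and $s_0\le\lambda^{-J}$ give
$$X^1\le s_0+2\,(8\alpha N\lambda^{-J}+N\lambda^{-J-1})\le\lambda^{1-J}.$$
\end{proof}

\section{Approximate Equilibria of Congestion Games}

In Proposition~\ref{pr:tower}, the threshold $\lambda^4$ is a fixed power of $\lambda$, while the exponent in the error $\lambda^{1-J}$ is ours to choose. The coefficients of $\Phi_\beta$ are powers of $\beta$ whose exponents do not depend on $\beta$. So the two constructions can be combined, even though $\lambda$ depends on $J$.

\begin{theorem}\label{th:main}
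Consider congestion games with explicitly listed strategies and positive nondecreasing integer costs written in binary. Finding a mixed $\alpha$-equilibrium is $\CLS$-complete in each of the following cases:
\begin{itemize}
\item[(i)] $\alpha>1$ is any fixed rational;
\item[(ii)] $\alpha=n^{1/2-\delta}$, where $n\ge2$ is the number of players and $0<\delta<1/2$ is any fixed rational.
\end{itemize}
This remains true when every player has two strategies.
\end{theorem}

\begin{proof}
\emph{Membership.} Every strategy costs at least $1$. So an equilibrium with additive error at most $\alpha-1$ is an $\alpha$-equilibrium, and Proposition~\ref{pr:member} applies.

\emph{The reduction.} Take an instance of \EOML{} of size $s\ge2$, and an integer $\alpha\ge2$. Apply Proposition~\ref{pr:cube}, which fixes $M$, $R$ and $\beta_0$. Put
$$J=\beta_0+70(6M+d+1)+1.$$
Let $\lambda$ and $\tau$ be the parameters of the tower for $\alpha$ and $J$, and put $\beta=2\lambda^4$. Then $\beta_0\le\beta\le\lambda^5$, and so $F^{14}\le\lambda^{J-1}$.

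Give each of the $M+1$ players of $\Phi_\beta$ a tower of her own, and substitute its two outputs for her two literals. The result is an admissible polynomial $P$ in which every literal of every tower occurs. Lemma~\ref{le:monomial} turns it into a congestion game.

\emph{Correctness.} An $\alpha$-equilibrium of this game is an $(\alpha,\tau)$-equilibrium of $P$. Let $X_i^a$ be the values of the outputs of tower $i$, where $i$ now ranges over the bits and the switch. Let $c_i^a\ge1$ be the partial derivatives of $\Phi_\beta$ at these values. Proposition~\ref{pr:tower} applies to tower $i$ with $\gamma_a=c_i^a$.

Replace by $0$ every value $X_i^a\le\lambda^{1-J}$. Denote the new values by $\hat X_i^a$ and the new derivatives by $\hat c_i^a$. The new values lie in $[0,\beta]$, and $\hat X_i^0+\hat X_i^1\ge N-2\ge1$. Each derivative decreases by at most $F^{13}\beta^d\lambda^{1-J}\le1$, so
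$$1\le\hat c_i^a\le c_i^a\le2\hat c_i^a.$$
If $\hat X_i^a>0$, Proposition~\ref{pr:tower}(iii) gives $c_i^a<\lambda^4c_i^{1-a}$, and hence $\hat c_i^a\le\beta\hat c_i^{1-a}$. So $\hat X$ is $\beta$-stable, and Proposition~\ref{pr:stable} yields a solution of the instance.

\emph{Size.} We have $m=\mathcal O(\alpha\log(\alpha N))$ and $k=\mathcal O(Nm\log\alpha)$, where $N$ is polynomial in $s$. A tower has $\mathcal O(kNm)$ players, and its outputs have $\mathcal O(kN^2m)$ monomials. Since $\Phi_\beta$ has bounded degree, $P$ can be expanded in time polynomial in $s$ and $\alpha$. Its coefficients and $\tau$ have polynomially many bits. With Proposition~\ref{pr:eoml}, this proves (i), after rounding the given factor up to an integer.

The number of players satisfies $n\le s^c\alpha^2(\log_2\alpha)^3$ for an absolute constant $c$. Given $\delta$, choose an integer $\alpha$, polynomial in $s$, with $\alpha^\delta\ge s^{c/2}$ and $\alpha^\delta\ge(\log_2\alpha)^2$. Then
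$$n^{1/2-\delta}\le s^{c/2}\,\alpha^{1-2\delta}\,(\log_2\alpha)^2\le\alpha.$$
Every $n^{1/2-\delta}$-equilibrium is thus an $\alpha$-equilibrium. This proves (ii).
\end{proof}

\begin{corollary}\label{co:learning}
Fix $0<\epsilon<1$. Suppose that some efficient learning algorithm visits an $\epsilon$-Nash equilibrium of every congestion game with two strategies per player, within an expected number of rounds polynomial in the size of the game. Then every problem in $\CLS$ can be solved in randomized polynomial time.
\end{corollary}

\begin{proof}
Let $\alpha=\lceil1/(1-\epsilon)\rceil$. Simulate the algorithm for twice the bound on the expected number of rounds, and test whether each profile is an $\alpha$-equilibrium. The test takes polynomial time, since the law of each load can be computed by dynamic programming. By Markov's inequality we succeed with probability at least $1/2$, and Theorem~\ref{th:main} applies.
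\end{proof}

Three questions are left open. First, our costs have large jumps, so the results say nothing about the bounded jump games for which \cite{BC09} expects fast convergence. Second, in Theorem~\ref{th:main}, unlike Theorem~\ref{th:ws}, the number of players who can use a resource is not bounded by a constant. Third, a damper has more than $\alpha$ players, so this method cannot reach factors larger than $n$. We do not know whether some polynomial factor can be guaranteed in polynomial time. By \cite{SV08} and Theorem~\ref{th:ws}, unless $\CLS$ is easy, an algorithm achieving this would have to return, on some games, mixed profiles that are not well-supported.

\appendix

\section{Results About the Class CLS}\label{sec:cls}

The class $\CLS$ was defined in \cite{DP11}, and shown to equal $\PPAD\cap\PLS$ in \cite{FGHS21}. The following problem was introduced in \cite{HY20}. It is equivalent to \textsc{End-of-Potential-Line} by \cite{FGMS20}, and the latter is complete for $\PPAD\cap\PLS$ by \cite{GHJ22}.

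\begin{proposition}[\cite{HY20,FGMS20,GHJ22}]\label{pr:eoml}
The problem \EOML{} is $\CLS$-complete. Its input consists of circuits $\suc,\pre:\{0,1\}^\nu\to\{0,1\}^\nu$ and $\mu:\{0,1\}^\nu\to\{0,\dots,2^\nu\}$, with $\pre(0^\nu)=0^\nu\ne\suc(0^\nu)$ and $\mu(0^\nu)=1$. A solution is a string $x$ that satisfies one of the following:
\begin{itemize}
\item $\pre(\suc(x))\ne x$, or $\suc(\pre(x))\ne x\ne0^\nu$;
\item $x\ne0^\nu$ and $\mu(x)=1$;
\item $\mu(x)>0$ and $\mu(\suc(x))\ne\mu(x)+1$;
\item $\mu(x)>1$ and $\mu(\pre(x))\ne\mu(x)-1$.
\end{itemize}
\end{proposition}

\begin{proposition}[\cite{DP11,BR21}]\label{pr:member}
The following problem is in $\CLS$. Given a congestion game with explicitly listed strategies and a rational $\zeta>0$, find a profile $Q$ with $c_i(Q)\le c_i(e_\ell,Q_{-i})+\zeta$ for all $i$ and $\ell$.
\end{proposition}

\end{document}
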